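# Necessary conditions for super minimizers beyond Asplund image spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Bao and Mordukhovich proved a coderivative multiplier rule for super minimizers of constrained set-valued problems between Asplund spaces. We determine the ordered image spaces in which this rule is valid. Let a Banach space be ordered by a nonzero closed convex cone, and consider all problems with values in it that have an Asplund decision space, have locally closed data, and satisfy a metric qualification condition. The rule holds for all these problems if and only if the dual cone has the Radon–Nikodým property. Its mixed coderivative version holds for all of them if and only if the positive part of the dual unit ball is norm compact. Our qualification condition is weaker than the original one, and the rule is obtained in a stronger sequential form. For locally Lipschitz single-valued costs on superreflexive spaces, the sequential form holds in every ordered Banach space. The original rule also holds in every separable image space, provided that the decision space is Asplund and weakly compactly generated and that the cost is Lipschitz-like, with each value the sum of a weakly compact set and a convex set.

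**Keywords** Variational analysis · Multiobjective optimization · Super minimizers · Coderivatives · Radon–Nikodým property · Markov convexity

**Mathematics Subject Classification (2020)** 90C29 · 49J52 · 49J53 · 46B22

## 1 Introduction

We study the constrained multiobjective problem

$$\text{minimize } F(x)\ \text{ subject to } x\in\Omega\subset X, \tag{1.1}$$

where $F:X\rightrightarrows Z$ acts between real Banach spaces and $Z$ is ordered by a closed convex cone $\Theta$, which need not be pointed. Put

$$\Theta^+:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\ge0\ \text{ for all }\theta\in\Theta\},\qquad B_\Theta:=\{z^*\in\Theta^+\mid\|z^*\|\le1\}.$$

The solution concept is the super efficiency of Borwein and Zhuang [3]. Given $M>0$, a pair $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in\Omega$ is a *local $M$-super minimizer* of (1.1) if, for some neighborhood $U$ of $\bar x$,

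$$\|z-\bar z\|\le M\,d(z-\bar z;-\Theta)\quad\text{for all } z\in F(\Omega\cap U). \tag{1.2}$$

A point $\bar z\in\Xi\subset Z$ is a *super minimal point* of $\Xi$ if the same inequality holds on $\Xi$ for some $M$.

The main theorem of Bao and Mordukhovich [2, Theorem 3.3] gives the following necessary condition, which we call the *normal rule*: for every $v^*\in Z^*$ with $\|v^*\|\le1$ there is $z^*\in MB_\Theta$ such that

$$0\in D^*_NF(\bar x,\bar z)(z^*-v^*)+N(\bar x;\Omega). \tag{1.3}$$

They assume that $X$ and $Z$ are Asplund, that the data are locally closed, that $\Theta$ is sequentially normally compact (SNC) at the origin, and that

$$F\text{ is PSNC at }(\bar x,\bar z)\text{ or }\Omega\text{ is SNC at }\bar x,\quad\text{and}\quad D^*_MF(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\}. \tag{1.4}$$

These notions are recalled in Sect. 2. Replacing $D_N^*$ in (1.3) by the smaller mixed coderivative $D_M^*$ gives the *mixed rule*.

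The SNC assumption on $\Theta$ is not actually used in the proof in [2]. The Asplund property of $Z$ is used there in an essential way, and it excludes image spaces such as $L^1[0,1]$, $C[0,1]$ and $C^1[0,1]$. Other work on super efficiency covers general Banach spaces by means of the Clarke or Ioffe constructions, which contain those in (1.3); see Zheng, Yang and Teo [19], Huang [11], and Ha [9,10]. There is a real obstacle to keeping (1.3): Fabian and Mordukhovich [8] found, in every non-Asplund space, closed sets without nonzero limiting normals at boundary points.

We show that the validity of (1.3) is decided by the dual cone. For Asplund $X$ and locally closed data we prove the following.

1. If $B_\Theta$ has the Radon–Nikodým property, then the normal rule holds in any Banach space $Z$. It holds in a stronger sequential form and under a metric qualification condition weaker than (1.4) (Theorem 3.3).
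2. For $\Theta\ne\{0\}$, this property is also necessary for the normal rule to hold in all such problems. The mixed rule holds in all of them exactly when $B_\Theta$ is norm compact (Theorem 3.6).
3. If $X$ is superreflexive and $F$ is single-valued and locally Lipschitz, then the sequential form holds with no further assumption on $Z$ or $\Theta$ (Theorem 3.3).
4. If $X$ is weakly compactly generated, $B_\Theta$ is weak\* sequentially compact, and $F$ is Lipschitz-like with each value the sum of a weakly compact set and a convex set, then the normal rule holds (Theorem 4.1). For such problems in $L^1$ with its usual order and $M\ge2$, one multiplier serves all $v^*$, and we find its best bound (Corollary 4.2).

Section 2 collects the tools and proves a linearization principle on metric spaces, which replaces the Asplund space calculus in $X\times Z$. Section 3 contains the main necessary conditions and their converses. Section 4 treats Lipschitz-like costs.

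We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of a space and its dual, $d(\cdot;A)$ for the distance to $A$, and $\sigma_K(y):=\sup_{k\in K}\langle k,y\rangle$. Products carry the sum norm, and balls in metric spaces are closed.

## 2 Tools of variational analysis and a linearization principle

Our terminology follows [2,15]. For $x\in\Omega$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$

The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_n^*\in\widehat N_{\varepsilon_n}(x_n;\Omega)$ with $\varepsilon_n\downarrow0$ and $x_n\to\bar x$ in $\Omega$. The set $\Omega$ is *SNC* at $\bar x$ if every such sequence that is weak\* null is norm null.

For a mapping $F$, consider sequences satisfying

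$$\varepsilon_n\downarrow0,\qquad (x_n,z_n)\to(\bar x,\bar z)\text{ in }\operatorname{gph}F,\qquad (x_n^*,-y_n^*)\in\widehat N_{\varepsilon_n}((x_n,z_n);\operatorname{gph}F). \tag{2.1}$$

The *normal coderivative* $D_N^*F(\bar x,\bar z)(y^*)$ is the set of weak\* limits of $x_n^*$ along sequences (2.1) with $y_n^*\to y^*$ weak\*. The *mixed coderivative* $D_M^*F(\bar x,\bar z)(y^*)$ is obtained by requiring $\|y_n^*-y^*\|\to0$.

The mapping $F$ is *partially SNC* (PSNC) at $(\bar x,\bar z)$ if $\|x_n^*\|\to0$ whenever, in (2.1), $x_n^*\to0$ weak\* and $\|y_n^*\|\to0$. It is *Lipschitz-like* around $(\bar x,\bar z)$ if there are $\ell\ge0$ and a neighborhood $V$ of $\bar z$ such that $F(x)\cap V\subset F(x')+\ell\|x-x'\|\mathbb B$ for all $x,x'$ near $\bar x$.

The *slope* of a real function $\varphi$ on a metric space is

$$|\nabla\varphi|(t):=\limsup_{s\to t}\frac{\max\{\varphi(t)-\varphi(s),0\}}{d(s,t)},$$

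with value zero at isolated points.

We use the following known results.

**(F1)** (Ekeland's principle) If $\varphi$ is continuous on a complete metric space and $\varphi(t_0)\le\inf\varphi+\varepsilon\rho$ with $\varepsilon,\rho>0$, then some $t$ with $d(t,t_0)\le\rho$ minimizes $\varphi+\varepsilon d(\cdot,t)$.

**(F2)** (minimax theorem) If $E$ is a Banach space, $A\subset E$ and $K\subset E^*$ are nonempty and convex, and $K$ is weak\* compact, then $\inf_{a\in A}\sigma_K(a)=\sup_{k\in K}\inf_{a\in A}\langle k,a\rangle$.

**(F3)** (Namioka [17]; see also [5]) For a weak\* compact set $K\subset E^*$, the following properties are equivalent, and they imply that $K$ is weak\* sequentially compact:

- every nonempty subset of $K$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter;
- for every separable subspace $E_0\subset E$, the set of restrictions $K|_{E_0}$ is norm separable.

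We call a weak\* compact convex set with these properties an *RN set*. These are the weak\* compact convex sets with the Radon–Nikodým property [4]. Norm compact convex sets are RN sets, and $\mathbb B^*$ is an RN set exactly when $E$ is Asplund. The class is stable under translations, scalar multiples, finite products and passage to weak\* closed convex subsets.

**(F4)** (Markov convexity; [13] and [14, Proposition 2.1]) Suppose that a metric space $T$ admits a bi-Lipschitz embedding into a superreflexive space. Then there are $p\ge2$ and $\Pi>0$ such that every Markov chain $(\xi_i)_{i\in\mathbb Z}$ with finitely many values in $T$, not necessarily time homogeneous, satisfies

$$\sum_{j\ge0}\sum_{i\in\mathbb Z}2^{-jp}\,\mathbb E\big[d(\xi_i,\tilde\xi_i(i-2^j))^p\big]\le\Pi^p\sum_{i\in\mathbb Z}\mathbb E\big[d(\xi_i,\xi_{i-1})^p\big]. \tag{2.2}$$

Here $\tilde\xi(s)$ agrees with $\xi$ up to time $s$ and then evolves independently with the same transition probabilities.

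**(F5)** (see [7]) If $E$ is weakly compactly generated (WCG), then $(\mathbb B^*,w^*)$ is an Eberlein compact. In particular, it is sequentially compact, and every point in the weak\* closure of a bounded subset of $E^*$ is the weak\* limit of a sequence from that subset. Separable spaces, reflexive spaces and $L^1(\mu)$ with $\mu$ $\sigma$-finite are WCG.

The next theorem replaces a sublinear scalarization by a linear one near an approximate minimizer.

**Theorem 2.1** (linearization principle) *Let $T$ be a complete metric space, $E$ a Banach space, $g:T\to E$ a Lipschitz mapping, and $K\subset E^*$ a nonempty weak\* compact convex set. Assume that either*

*(i) $K$ is an RN set, or*

*(ii) $T$ admits a bi-Lipschitz embedding into a superreflexive space.*

*Let $\bar t\in T$ and $\varepsilon,\rho>0$ satisfy*

$$\sigma_K(g(\bar t))<\inf_{t\in T}\sigma_K(g(t))+\varepsilon\rho. \tag{2.3}$$

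*Then there are $k\in K$ and $t\in T$ with $d(t,\bar t)\le2\rho$ and $|\nabla\langle k,g\rangle|(t)\le2\varepsilon$.*

*Proof* Suppose that no such pair exists. Let $R:=\sup_{k\in K}\|k\|$, and let $\ell$ be a Lipschitz constant of $g$.

*Step 1: finite descent sets.* We claim that whenever $r>0$ and $d(t,\bar t)+r\le2\rho$, there is a finite subset $S(t,r)$ of the ball $B(t,r)$ such that

$$\min_{s\in S(t,r)}\langle k,g(s)-g(t)\rangle<-\tfrac32\varepsilon r\quad\text{for all }k\in K. \tag{2.4}$$

Suppose that some $k\in K$ satisfied $\langle k,g(s)-g(t)\rangle\ge-\frac32\varepsilon r$ throughout $B(t,r)$. By (F1), some $s$ with $d(s,t)\le3r/4$ would minimize $\langle k,g\rangle+2\varepsilon d(\cdot,s)$ on $B(t,r)$. The slope at $s$ would then be at most $2\varepsilon$, which is excluded. Hence the weak\* open sets $\{k\mid\langle k,g(s)-g(t)\rangle<-\frac32\varepsilon r\}$, $s\in B(t,r)$, cover $K$. A finite subcover gives (2.4).

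*Step 2: case (i).* Let $D$ be the smallest set that contains $\bar t$ and includes $S(t,r)$ whenever $t\in D$, $r>0$ is rational and $d(t,\bar t)+r\le2\rho$. This set is countable. Let $T_0$ be its closure and $E_0$ the closed span of $g(T_0)$.

By (F3), the weak\* compact convex set $K_0:=K|_{E_0}$ has a norm dense sequence $(k_n)$. Following the classical construction of locally uniformly rotund norms (see [7]), define

$$q(k):=\sum_{n\ge1}2^{-n}\|k-k_n\|^2,\qquad \psi(y):=\max_{k\in K_0}\big[\langle k,y\rangle-\tau q(k)\big]\quad(y\in E_0).$$

The function $q$ is bounded and weak\* lower semicontinuous on $K_0$, so the maximum is attained. The function $\psi$ is Lipschitz and tends to $\sigma_K$ uniformly on $E_0$ as $\tau\downarrow0$. Fix $\tau>0$ so small that $\psi(g(\bar t))<\inf_{T_0}\psi\circ g+\varepsilon\rho$. By (F1), some $t\in T_0$ with $d(t,\bar t)\le\rho$ minimizes $\psi\circ g+\varepsilon d(\cdot,t)$ on $T_0$.

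Put $y:=g(t)$. Let $k$ and $k^h$ be maximizers in the definitions of $\psi(y)$ and $\psi(y+h)$, and let $J:=\langle\cdot,y\rangle-\tau q$. Then $J(k)-J(k^h)\le2R\|h\|$ and $J((k+k^h)/2)\le J(k)$. Consequently

$$\frac\tau4\sum_n2^{-n}\big(\|k^h-k_n\|-\|k-k_n\|\big)^2\le\tau\Big[\frac{q(k)+q(k^h)}2-q\Big(\frac{k+k^h}2\Big)\Big]\le R\|h\|.$$

Thus $\limsup_{h\to0}\|k^h-k\|\le2\|k-k_n\|$ for every $n$, and so $\|k^h-k\|\to0$. It follows that

$$\psi(y+h)-\psi(y)\le\langle k^h,h\rangle=\langle k,h\rangle+o(\|h\|).$$

By the choice of $t$,

$$\langle k,g(t)-g(s)\rangle\le\varepsilon d(s,t)+o(d(s,t))\quad\text{as }s\to t\text{ in }T_0. \tag{2.5}$$

For small rational $r>0$, take $t'\in D$ with $d(t',t)\le r^2$. By (2.4), there is $s\in S(t',r)\subset D$ such that $d(s,t)\le r+r^2$ and $\langle k,g(t)-g(s)\rangle>\frac32\varepsilon r-R\ell r^2$. Letting $r\downarrow0$ contradicts (2.5).

*Step 3: case (ii).* Fix $m\in\mathbb N$, and put $n:=2^m$ and $r:=\rho/n$. By (2.4) and (F2), for each $t\in B(\bar t,\rho)$ there is a probability measure $\nu_t$ on $S(t,r)$ such that

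$$\sigma_K\Big(\int g\,d\nu_t-g(t)\Big)\le-\tfrac32\varepsilon r. \tag{2.6}$$

Define a Markov chain as follows. Set $\xi_i=\bar t$ for $i\le0$, draw $\xi_{i+1}$ from $\nu_{\xi_i}$ for $0\le i<n$, and set $\xi_i=\xi_n$ for $i\ge n$. The chain stays in $B(\bar t,\rho)$, and the right side of (2.2) is at most $\Pi^pnr^p$.

Hence there is $l\in\{1,2,4,\dots,2^m\}$ for which the numbers $\Delta_i:=\mathbb E\,d(\xi_i,\tilde\xi_i(i-l))$ satisfy $\sum_i\Delta_i^p\le\Pi^pn(rl)^p/(m+1)$. Since $\Delta_i=0$ unless $0<i<2n$, Hölder's inequality gives

$$\sum_i\Delta_i\le2\Pi\rho\,l\,(m+1)^{-1/p}. \tag{2.7}$$

Put $G_i:=\mathbb E[g(\xi_i)\mid\xi_{i-l}]$ and $\theta(i):=\min\{\max\{i,0\},n\}$. The Markov property, (2.6) and the sublinearity of $\sigma_K$ yield

$$\sigma_K\big(G_i-g(\xi_{i-l})\big)\le-\tfrac32\varepsilon r\big(\theta(i)-\theta(i-l)\big).$$

Also, $G_i$ is the conditional expectation of $g(\tilde\xi_i(i-l))$ given the whole chain $\xi$. Therefore $\mathbb E\|g(\xi_i)-G_i\|\le\ell\Delta_i$. With $\Phi:=\sigma_K\circ g$ we obtain

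$$\mathbb E\Phi(\xi_i)-\mathbb E\Phi(\xi_{i-l})\le-\tfrac32\varepsilon r\big(\theta(i)-\theta(i-l)\big)+R\ell\Delta_i.$$

Sum over $i\in\mathbb Z$, divide by $l$, and use (2.7):

$$\inf_T\Phi-\Phi(\bar t)\le\mathbb E\Phi(\xi_n)-\Phi(\bar t)\le-\tfrac32\varepsilon\rho+2R\ell\,\Pi\rho\,(m+1)^{-1/p}.$$

For large $m$ this contradicts (2.3). □

## 3 Coderivative conditions for super minimizers and their range of validity

From now on the following *standing assumptions* apply: $X$ is Asplund, $Z$ is any Banach space,

$$(\bar x,\bar z)\in\Lambda:=\operatorname{gph}F\cap(\Omega\times Z),$$

and $\operatorname{gph}F$ and $\Omega$ are locally closed around $(\bar x,\bar z)$ and $\bar x$, respectively.

In place of (1.4) we use a *metric qualification condition* of a standard type (see [12]): there is $\kappa\ge0$ such that

$$d((x,z);\Lambda)\le\kappa\,d(x;\Omega)\quad\text{for all }(x,z)\in\operatorname{gph}F\text{ near }(\bar x,\bar z). \tag{3.1}$$

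It follows directly from the definitions that (3.1) holds when $F$ is Lipschitz-like around $(\bar x,\bar z)$.

Let $T_r$ be the ball of radius $r$ about $\bar t:=(\bar x,\bar z,\bar x)$ in $\operatorname{gph}F\times\Omega$. It is complete for small $r$. Slopes produce normals in the following way. Suppose that the function $\langle y^*,z\rangle+\langle x^*,x-u\rangle+\langle q^*,x\rangle$ on $\operatorname{gph}F\times\Omega$ has slope at most $\eta$ at $(x,z,u)$. Varying $(x,z)$ and $u$ separately gives

$$(-x^*-q^*,-y^*)\in\widehat N_\eta((x,z);\operatorname{gph}F),\qquad x^*\in\widehat N_\eta(u;\Omega). \tag{3.2}$$

We first check that (1.4) implies (3.1), even when $Z$ is not Asplund.

**Proposition 3.1** (comparison of qualification conditions) *Under the standing assumptions, (1.4) implies (3.1).*

*Proof* Suppose that (3.1) fails. Then there are $(x_n,z_n)\to(\bar x,\bar z)$ in $\operatorname{gph}F$ and $u_n\in\Omega$ such that

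$$d((x_n,z_n);\Lambda)>\lambda_n:=n\|x_n-u_n\|.$$

Necessarily $\lambda_n>0$ and $\lambda_n\to0$. Put $\varphi(x,z,u):=\|x-u\|$ on a complete ball $T_r$. For large $n$, (F1) gives a point $t_n'=(x_n',z_n',u_n')$ within $\lambda_n$ of $(x_n,z_n,u_n)$ that minimizes $\varphi+n^{-1}d(\cdot,t_n')$ on $T_r$. The vector $w_n:=x_n'-u_n'$ is nonzero, since $(x_n',z_n')\notin\Lambda$.

Choose $0<\rho_n\le\min\{1/n,\|w_n\|/12\}$, and consider the RN set

$$K_n:=\{x^*\in X^*\mid\|x^*\|\le1,\ \langle x^*,w_n\rangle\ge\|w_n\|/2\}.$$

On the ball of radius $3\rho_n$ about $t_n'$, every norming functional of $x-u$ lies in $K_n$. Thus $\varphi=\sigma_{K_n}(x-u)$ there. Apply Theorem 2.1(i) on this ball at its center, with $\varepsilon=4/n$ and $\rho=\rho_n$. By (3.2), we get $x_n^*\in K_n$ and $(x_n'',z_n'',u_n'')\to\bar t$ such that

$$(-x_n^*,0)\in\widehat N_{8/n}((x_n'',z_n'');\operatorname{gph}F),\qquad x_n^*\in\widehat N_{8/n}(u_n'';\Omega).$$

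Along a subsequence, $x_n^*$ converges weak\*. The second condition in (1.4) forces the limit to be zero, and the first then gives $\|x_n^*\|\to0$. This contradicts $\|x_n^*\|\ge1/2$. □

The converse fails already for $X=Z=\mathbb R$, $\Omega=\{0\}$ and $\operatorname{gph}F=\{0\}\times\mathbb R_+$.

Call a nonempty weak\* compact convex set $K\subset Z^*$ *supporting* if $\sigma_K(z-\bar z)\ge0$ for all $(x,z)\in\Lambda$ near $(\bar x,\bar z)$. Part (i) of the next lemma is a dual form of the scalarization in [2, Lemma 3.2].

**Lemma 3.2** (scalarization and exact penalization)

*(i) If $(\bar x,\bar z)$ is a local $M$-super minimizer and $\|v^*\|\le1$, then $MB_\Theta-v^*$ is supporting.*

*(ii) If $K\subset R\mathbb B^*$ is supporting and (3.1) holds, then*

$$\sigma_K(z-\bar z)+R\kappa\,d(x;\Omega)\ge0\quad\text{for all }(x,z)\in\operatorname{gph}F\text{ near }(\bar x,\bar z). \tag{3.3}$$

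*Proof* The dual formula for the distance to a convex cone reads $d(\cdot;-\Theta)=\sigma_{B_\Theta}$. Hence (i) follows from (1.2).

For (ii), let $(x,z)\in\operatorname{gph}F$ be close to $(\bar x,\bar z)$. Its almost nearest points in $\Lambda$ are also close to $(\bar x,\bar z)$. Since $\sigma_K$ is $R$-Lipschitz, we get $\sigma_K(z-\bar z)\ge-R\,d((x,z);\Lambda)$. Now use (3.1). □

We can now prove the main necessary conditions.

**Theorem 3.3** (sequential and coderivative conditions for super minimizers) *Under the standing assumptions, let $(\bar x,\bar z)$ be a local $M$-super minimizer of (1.1) satisfying (3.1). Assume one of the following:*

*(H1) $B_\Theta$ is an RN set;*

*(H2) $X$ is superreflexive, and a neighborhood of $(\bar x,\bar z)$ in $\operatorname{gph}F$ admits a bi-Lipschitz embedding into a superreflexive space. For superreflexive $X$, such an embedding exists whenever $F$ is single-valued and Lipschitz near $\bar x$.*

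*Then for every $v^*\in Z^*$ with $\|v^*\|\le1$ there are sequences $\varepsilon_n\downarrow0$, $(x_n,z_n)\to(\bar x,\bar z)$ in $\operatorname{gph}F$, $u_n\to\bar x$ in $\Omega$, and $(x_n^*,z_n^*)\in X^*\times Z^*$ such that*

$$\begin{gathered}z_n^*\in MB_\Theta,\qquad\|x_n^*\|\le\kappa(M+1),\\(-x_n^*,v^*-z_n^*)\in\widehat N_{\varepsilon_n}((x_n,z_n);\operatorname{gph}F),\qquad x_n^*\in\widehat N_{\varepsilon_n}(u_n;\Omega).\end{gathered} \tag{3.4}$$

*If in addition $B_\Theta$ is weak\* sequentially compact, which is automatic under (H1), then the normal rule (1.3) holds. If $B_\Theta$ is norm compact, then the mixed rule holds.*

*Proof* Put

$$g(x,z,u):=(z-\bar z,x-u),\qquad \mathcal K:=(MB_\Theta-v^*)\times\kappa(M+1)\mathbb B^*\subset Z^*\times X^*.$$

By Lemma 3.2, for small $r$ the function $\sigma_{\mathcal K}\circ g$ is nonnegative on the complete space $T_r$. It vanishes at $\bar t$.

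Under (H1), $\mathcal K$ is an RN set because $X$ is Asplund. Under (H2), $T_r$ embeds into a product of two superreflexive spaces when $r$ is small. In either case Theorem 2.1 applies with $\varepsilon=\rho=1/n$. For $2/n<r$, the resulting point is interior to $T_r$ in $\operatorname{gph}F\times\Omega$. Thus (3.2), with $q^*=0$, gives (3.4) with $\varepsilon_n=2/n$.

Suppose that $B_\Theta$ is weak\* sequentially compact. Along a subsequence, $x_n^*\to x^*$ and $z_n^*\to z^*\in MB_\Theta$ weak\*. Then $x^*\in N(\bar x;\Omega)$ and $-x^*\in D_N^*F(\bar x,\bar z)(z^*-v^*)$, which is (1.3). If $B_\Theta$ is norm compact, we can arrange $\|z_n^*-z^*\|\to0$, and the mixed rule follows. □

By Proposition 3.1, Theorem 3.3 contains [2, Theorem 3.3]. It also extends [2, Theorem 3.8]: choosing $-v^*\in\operatorname{int}\Theta^+$ gives a multiplier $z^*-v^*\in\operatorname{int}\Theta^+$.

Condition (3.4) keeps all the approximating multipliers in $MB_\Theta$. This makes it strictly stronger than (1.3), even in Hilbert spaces.

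**Example 3.4** (the sequential condition is stronger). Let $X=\Omega=\mathbb R$, and let $Z=\ell^2$ have its usual order and basis $e_0,e_1,\dots$. With $I_j:=(2^{-j},2^{1-j})$, define the $2$-Lipschitz mapping

$$f(x):=xe_0+\sum_{j\ge1}\Big(\int_0^x\chi_{I_j}\Big)e_j.$$

Since $f(x)=xe_0$ for $x<0$, the origin is not even a local Pareto minimizer.

On $I_j$ the derivative of $f$ is $e_0+e_j$. For any $y^*$, the functionals $y^*-\langle y^*,e_0+e_j\rangle e_j$ annihilate this derivative and converge weakly to $y^*$. Hence $0\in D_N^*f(0,0)(y^*)$ for every $y^*$. So (1.3) is satisfied, as is its version for any larger coderivative.

Now take $v^*=-e_0$ in (3.4). Then $|x_n^*|\le\varepsilon_n$, and $x\mapsto\langle z_n^*,f(x)\rangle$ is nondecreasing. Testing the first normal inclusion to the left of $x_n$ gives $1-\varepsilon_n\le3\varepsilon_n$, which fails for large $n$. Thus (3.4) rules out the origin.

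We turn to the converses. Suppose that $\Theta^+\ne\{0\}$, and choose $e\in Z$ and $e^*\in\Theta^+$ with $\|e\|=1$, $\|e^*\|\le2$ and $\langle e^*,e\rangle=1$. Put

$$H:=\{a^*\in5B_\Theta\mid\langle a^*,e\rangle=1\},\qquad Qd^*:=d^*+(1-\langle d^*,e\rangle)e^*.$$

The set $H$ is convex, the mapping $Q:B_\Theta\to H$ is weak\* continuous, and

$$\langle a^*,z\rangle\le5\,d(z;-\Theta)\quad\text{for all }a^*\in H,\ z\in Z. \tag{3.5}$$

**Lemma 3.5** (location of $\varepsilon$-normals) *Let $z\in\Xi\subset Z$, $\varepsilon>0$, $0<b\le1/7$ and $-y^*\in\widehat N_\varepsilon(z;\Xi)$. Put $\lambda:=\langle y^*,e\rangle$. For all sufficiently small $s>0$, every $a^*\in H$ with the property*

$$z+h\in\Xi\quad\text{whenever }\|h\|\le s\text{ and }\langle a^*,h\rangle=bs \tag{3.6}$$

*satisfies $\|y^*-\lambda a^*\|\le7b|\lambda|+14\varepsilon$.*

*Proof* For small $s$ we have $\langle y^*,h\rangle\ge-2\varepsilon s$ whenever $z+h\in\Xi$ and $\|h\|\le s$. Given $w\in\mathbb B$, put

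$$h:=s\big[\tfrac17(w-\langle a^*,w\rangle e)+be\big].$$

Then $\|h\|\le s$ and $\langle a^*,h\rangle=bs$. Hence $\frac17\langle y^*-\lambda a^*,w\rangle+b\lambda\ge-2\varepsilon$. Take the infimum over $w$. □

The first construction in the next proof adapts the rough norm idea of [8] to a prescribed ordering cone.

**Theorem 3.6** (exact range of the normal and mixed rules) *Let $Z$ be a Banach space ordered by a closed convex cone $\Theta\ne\{0\}$. The following are equivalent:*

*(a) $B_\Theta$ is an RN set.*

*(b) For every problem (1.1) with values in $Z$ and every $M>0$, the normal rule holds at each local $M$-super minimizer satisfying the standing assumptions and (3.1).*

*(c) $N(\bar z;\Xi)\ne\{0\}$ whenever $\bar z$ is a super minimal point of a closed set $\Xi\subset Z$.*

*Moreover, the mixed rule holds in all the situations described in (b) if and only if $B_\Theta$ is norm compact. Both characterizations remain true with (1.4) in place of (3.1).*

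*Proof* Theorem 3.3 gives (a)⇒(b) and the sufficiency of norm compactness. Proposition 3.1 gives the same statements under (1.4).

For the converses we use only the problems with $X=\Omega=\mathbb R$ and $F\equiv\Xi$, where $\Xi$ is closed. They satisfy both (1.4) and (3.1). Since $\Theta\ne\{0\}$, there is $v^*\in\mathbb B^*\setminus\Theta^+$. The normal rule then gives $0\ne v^*-z^*\in N(\bar z;\Xi)$, which proves (b)⇒(c).

*Proof of (c)⇒(a).* Suppose that (a) fails. By (F3), there are a nonempty set $D\subset B_\Theta$ and $\delta\in(0,2)$ such that every nonempty relatively weak\* open subset of $D$ has diameter greater than $\delta$. Put

$$c:=\delta/112,\qquad\sigma:=\sigma_{Q(D)},\qquad\Xi:=\{z\mid\sigma(z)\ge c\|z\|\}.$$

The set $\Xi$ is closed, and by (3.5) the origin is a super minimal point of it.

Fix $z\in\Xi$ and $s>0$. The set $\{d^*\in D\mid\langle Qd^*,z\rangle>\sigma(z)-cs\}$ is nonempty and relatively weak\* open. It has a nonempty relatively open subset on which $\langle\cdot,e\rangle$ oscillates by at most $\delta/4$. Choose $d_1^*,d_2^*$ in this subset with $\|d_1^*-d_2^*\|>\delta$. Then $a_i^*:=Qd_i^*$ satisfy $\|a_1^*-a_2^*\|>\delta/2$.

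Both functionals satisfy (3.6) with $b=2c$. Indeed, for the corresponding vectors $h$,

$$\sigma(z+h)\ge\langle a_i^*,z+h\rangle\ge\sigma(z)+cs\ge c\|z+h\|.$$

Let $-y^*\in\widehat N_\varepsilon(z;\Xi)$ with $\varepsilon>0$, and take $s$ small. Applying Lemma 3.5 to $a_1^*$ and $a_2^*$ gives

$$\delta|\lambda|/2\le28c|\lambda|+28\varepsilon=\delta|\lambda|/4+28\varepsilon.$$

Thus $|\lambda|\le\varepsilon/c$, and the lemma yields

$$\widehat N_\varepsilon(z;\Xi)\subset(5/c+28)\,\varepsilon\,\mathbb B^*\quad\text{for all }z\in\Xi,\ \varepsilon>0. \tag{3.7}$$

Therefore $N(0;\Xi)=\{0\}$, and (c) fails.

*Necessity of norm compactness.* Suppose that $B_\Theta$ is not norm compact. Since $B_\Theta\subset H-[0,2]e^*$, the bounded set $H$ is not totally bounded. Hence there are $\delta\in(0,1]$ and $a_n^*\in H$ such that

$$d(a_n^*;Y_{n-1})\ge\delta,\qquad\text{where }Y_0:=\{0\},\quad Y_n:=\operatorname{span}\{a_1^*,\dots,a_n^*\}.$$

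For $\theta\in[0,1]$ it follows that

$$d\big((1-\theta)a_n^*+\theta a_{n+1}^*;Y_{n-1}\big)\ge\max\{\theta\delta,\ \delta-10\theta\}\ge\delta':=\delta^2/11. \tag{3.8}$$

Put $c:=\delta'/57$. Let $\gamma:\mathbb R\to H$ equal $a_1^*$ on $(-\infty,0]$ and pass affinely from $a_n^*$ to $a_{n+1}^*$ on $[10(n-1)/c,10n/c]$. This path is $c$-Lipschitz. Define $a^*(r):=\gamma(-\ln r)$ for $r>0$, and

$$\Xi:=\{0\}\cup\{z\ne0\mid\langle a^*(\|z\|),z\rangle\ge c\|z\|\}.$$

Again $\Xi$ is closed, and the origin is a super minimal point by (3.5).

Let $z\in\Xi$ and $s>0$. If $z\ne0$, put $r:=\|z\|$ and assume $s\le r/2$. If $z=0$, put $r:=s$. For $y=z+h\ne0$ with $\|h\|\le s$ we have

$$|\langle a^*(\|y\|)-a^*(r),y\rangle|\le c\|y\|\,\big|\ln(\|y\|/r)\big|\le3cs.$$

In the first case this follows from $\|y\|\le3r/2$ and $|\ln(\|y\|/r)|\le2s/r$. In the second it follows from $\|y\|\ln(s/\|y\|)\le s$. If also $\langle a^*(r),h\rangle=4cs$, then

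$$\langle a^*(\|y\|),y\rangle\ge c\|z\|+cs\ge c\|y\|.$$

So $a^*(r)$ satisfies (3.6) with $b=4c$.

The mixed rule, with $v^*\notin\Theta^+$, would give $z_n\to0$ in $\Xi$, $\varepsilon_n\downarrow0$ and $-y_n^*\in\widehat N_{\varepsilon_n}(z_n;\Xi)$ such that $y_n^*\to y^*\ne0$ in norm. Put $\lambda_n:=\langle y_n^*,e\rangle$ and $\lambda:=\lim\lambda_n$. By Lemma 3.5, there are $r_n\to0$ with

$$\|y_n^*-\lambda_na^*(r_n)\|\le28c|\lambda_n|+14\varepsilon_n.$$

Since $y^*\ne0$, we have $\lambda\ne0$. Therefore $\limsup_n\|a^*(r_n)-y^*/\lambda\|\le28c$, and so $\|a^*(r_n)-a^*(r_j)\|<57c=\delta'$ for all large $n$ and $j$. Fix such a $j$. Then $a^*(r_j)\in Y_m$ for some $m$, whereas (3.8) gives $d(a^*(r_n);Y_m)\ge\delta'$ for large $n$. This contradiction completes the proof. □

**Example 3.7** (non-Asplund spaces in which the rules hold). Let $Z=C^1[0,1]$ have the pointwise order and the norm $\|z\|_\infty+\|z'\|_\infty$. Every $z^*\in B_\Theta$ satisfies

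$$|\langle z^*,z\rangle|\le\langle z^*,1\rangle\|z\|_\infty\le\|z\|_\infty.$$

Thus $B_\Theta\subset J^*(\mathbb B^*)$, where $J:C^1[0,1]\to C[0,1]$ is the compact inclusion. By Schauder's theorem, $B_\Theta$ is norm compact. Hence even the mixed rule holds for all the problems in Theorem 3.6(b), although $Z$ is not Asplund.

For $C^1[0,1]\times\ell^2$ with the product order, $B_\Theta$ is an RN set but is not norm compact. There the normal rule holds for all these problems, and the mixed rule fails for some of them.

**Remark 3.8** (normal cones and the role of superreflexivity). If $\Theta$ is normal, the Grosberg–Krein theorem gives $\mathbb B^*\subset\alpha(B_\Theta-B_\Theta)$ for some $\alpha>0$. In this case $B_\Theta$ is an RN set exactly when $Z$ is Asplund. For the usual orders of $L^1[0,1]$ and $C[0,1]$, some restriction on the problem, such as (H2), is therefore unavoidable.

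Also, "superreflexive" cannot be replaced by "Asplund" in Theorem 2.1(ii). Take for $T$ a set $\Xi\subset C[0,1]$ from the proof of (c)⇒(a), for $g$ the inclusion, and $K=MB_\Theta-v^*$ with $M=5/c$ and $v^*\in\mathbb B^*\setminus\Theta^+$. For $\bar t=0$ and small $\varepsilon$, the conclusion of Theorem 2.1 would contradict (3.7). Yet $\Xi$ admits a bi-Lipschitz embedding into $c_0$ by Aharoni's theorem [1].

## 4 Coderivative conditions for Lipschitz-like costs

The counterexamples of Sect. 3 are constant mappings, so the difficulty lies in the shape of their values. We now show that a condition on the values restores the normal rule for Lipschitz-like costs in a large class of spaces. The condition covers single-valued, convex-valued and weakly compact-valued mappings, as well as their sums with $\Theta$.

**Theorem 4.1** (normal rule without the Radon–Nikodým property) *In addition to the standing assumptions, let $X$ be WCG and let $F$ be Lipschitz-like around $(\bar x,\bar z)$. Suppose that, for each $x$ near $\bar x$,*

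$$F(x)=W(x)+C(x)\quad\text{with }W(x)\text{ weakly compact and }C(x)\text{ convex}. \tag{4.1}$$

*Then every weak\* sequentially compact supporting set $K$ contains a functional $y^*$ such that*

$$0\in D_N^*F(\bar x,\bar z)(y^*)+N(\bar x;\Omega). \tag{4.2}$$

*In particular, the normal rule holds if $(\bar x,\bar z)$ is a local $M$-super minimizer and $B_\Theta$ is weak\* sequentially compact. The latter condition holds for every ordering cone in a separable or WCG space $Z$.*

*Proof* We may assume $(\bar x,\bar z)=(0,0)$. Let $K\subset R\mathbb B^*$, take $\kappa$ from (3.1), and put $\beta:=R\kappa$. Choose $r>0$ and $\ell\ge0$ such that:

- $T_r$ is complete, and (4.1) holds for $\|x\|\le r$;
- (3.3) holds for $\|x\|\le r$ and $z\in F(x)\cap2r\mathbb B$;
- $F(x)\cap r\mathbb B\subset F(x')+\ell\|x-x'\|\mathbb B$ for $x,x'\in r\mathbb B$.

*Step 1: finitely many functionals suffice on a finite-dimensional subspace.* Let $L\subset X$ be a finite-dimensional subspace and let $\eta>0$. We claim that some nonempty finite set $P\subset K$ satisfies

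$$\sigma_P(z)+\beta d(x;\Omega)\ge-\eta\quad\text{for all }x\in L\cap r\mathbb B,\ z\in F(x)\cap r\mathbb B. \tag{4.3}$$

Otherwise choose a violating pair $(x_P,z_P)$ for each $P$, and direct the sets $P$ by inclusion. Along a subnet, $x_P\to x\in L\cap r\mathbb B$. The Lipschitz-like property gives $w_P\in W(x)$ and $c_P\in C(x)$ with $\|w_P+c_P-z_P\|\to0$. Along a further subnet, $w_P\to w\in W(x)$ weakly.

The points $a_P:=w+c_P$ lie in the convex set $A:=w+C(x)\subset F(x)$, and $a_P-z_P\to0$ weakly. Put $\alpha:=\beta d(x;\Omega)+\eta$ and

$$G:=\operatorname{co}\big[(K\times\{\alpha\})\cup(\mathbb B^*\times\{-r\})\big]\subset Z^*\times\mathbb R.$$

This set is weak\* compact. The inequality $\limsup_P\langle y^*,a_P\rangle+s\le0$ holds for $(y^*,s)\in K\times\{\alpha\}$, because eventually $y^*\in P$. It holds for $(y^*,s)\in\mathbb B^*\times\{-r\}$, because $\|z_P\|\le r$. Hence it holds throughout $G$. Applying (F2) to $A\times\{1\}$ and $G$, we get

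$$\inf_{a\in A}\max\{\sigma_K(a)+\alpha,\ \|a\|-r\}\le0.$$

So some $a\in F(x)$ satisfies $\|a\|<2r$ and $\sigma_K(a)+\beta d(x;\Omega)<0$. This contradicts (3.3) and proves (4.3).

*Step 2: linearization.* Put $r_0:=r/(2+\ell)$ and $\beta':=R\ell+\beta$. Given $(x,z,u)\in T_{r_0}$, take a nearest point $x'\in L$ to $x$. Then $\|x'\|\le2r_0\le r$, so there is $z'\in F(x')$ with $\|z'-z\|\le\ell\,d(x;L)$. In particular, $\|z'\|\le r$. Applying (4.3) at $(x',z')$ gives

$$\sigma_P(z)+\beta\|x-u\|+\beta'd(x;L)\ge-\eta\quad\text{on }T_{r_0}.$$

The left side equals $\sigma_{\mathcal K}(z,x-u,x)$, where

$$\mathcal K:=\operatorname{co}P\times\beta\mathbb B^*\times\beta'(L^\perp\cap\mathbb B^*).$$

This is an RN set because $P$ is finite and $X$ is Asplund.

Let $0<\varepsilon<r_0/2$, take $\eta=\varepsilon^2/2$, and apply Theorem 2.1(i) with $\rho=\varepsilon$. We obtain a point $(x,z,u)$ within $2\varepsilon$ of $\bar t$ and functionals $y^*\in K$, $x^*\in\beta\mathbb B^*$ and $q^*\in L^\perp\cap\beta'\mathbb B^*$ such that

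$$(-x^*-q^*,-y^*)\in\widehat N_{2\varepsilon}((x,z);\operatorname{gph}F),\qquad x^*\in\widehat N_{2\varepsilon}(u;\Omega). \tag{4.4}$$

*Step 3: passage to the limit.* As $L$ and $\varepsilon$ vary, the pairs $(q^*,\varepsilon)$ form a bounded subset of $(X\times\mathbb R)^*$ whose weak\* closure contains the origin. By (F5), there is a sequence of choices with $q_n^*\to0$ weak\* and $\varepsilon_n\to0$. Pass to a subsequence along which the corresponding $x_n^*$ and $y_n^*\in K$ converge weak\*. Then (4.4) gives (4.2). The last assertions follow from Lemma 3.2(i) and (F5). □

In $L^1$, a suitable supporting set gives one multiplier for all $v^*$.

**Corollary 4.2** (a single multiplier with the best bound in $L^1$) *Let $Z=L^1(\mu)$ with $\mu$ $\sigma$-finite, ordered by its nonnegative cone. Let $X$, $F$ and $\Omega$ be as in Theorem 4.1, and let $(\bar x,\bar z)$ be a local $M$-super minimizer with $M\ge2$. Then there is $w\in L^\infty(\mu)$ such that*

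$$1\le w\le M-1\ \text{ a.e.},\qquad 0\in D_N^*F(\bar x,\bar z)(w)+N(\bar x;\Omega).$$

*Consequently, (1.3) holds for every $v^*\in\mathbb B^*$ with $z^*=w+v^*$. If there are two disjoint sets of finite positive measure, the bound $M-1$ cannot be decreased.*

*Proof* The set $K:=\{w\mid1\le w\le M-1\}$ is convex and weak\* compact, and it is weak\* sequentially compact by (F5). Since $d(z;-\Theta)=\|z^+\|$,

$$\sigma_K(z)=(M-1)\|z^+\|-\|z^-\|=M\,d(z;-\Theta)-\|z\|.$$

So $K$ is supporting by (1.2), and Theorem 4.1 gives $w$. For $\|v^*\|_\infty\le1$ we have $0\le w+v^*\le M$.

For sharpness, take disjoint sets $A,B$ of finite positive measure, let $X=\Omega=\mathbb R$, and put

$$f(x):=x\Big(\frac{\chi_A}{\mu(A)}-(M-1)\frac{\chi_B}{\mu(B)}\Big).$$

Then $\|f(x)\|=M|x|\le M\|f(x)^+\|$, so the origin is an $M$-super minimizer. The inclusion $0\in D_N^*f(0,0)(w)$ says that the mean of $w$ over $A$ is $M-1$ times its mean over $B$. If $w\ge1$, this forces $\|w\|_\infty\ge M-1$. □

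Condition (4.1) cannot be omitted from Theorem 4.1, by Theorem 3.6 and Remark 3.8. Neither can sequential compactness.

**Example 4.3** (the limit may fail in $\ell^\infty$). Let $X=\Omega=\mathbb R$, and let $Z=\ell^\infty$ have its usual order and unit vectors $e_0,e_1,\dots$. Define the $1$-Lipschitz mapping $f=(f_j)_{j\ge0}$ by

$$f_0(x):=x,\qquad f_j(x):=\max\big\{0,\ 2^{-j-1}-\big||x|-2^{-j}\big|\big\}\quad(j\ge1).$$

For $0<|x|\le1/2$, choose $j\ge1$ with $\frac23\,2^{-j}<|x|\le\frac43\,2^{-j}$. Then $f_j(x)\ge|x|/8$, while $\|f(x)\|=|x|$. Thus the origin is a local $8$-super minimizer, and (3.4) holds by (H2).

Suppose that $0\in D_N^*f(0,0)(y^*)$, and take sequences as in (2.1). Put $\eta_{n,j}:=\langle y_n^*,e_j\rangle$ and $\eta_j:=\langle y^*,e_j\rangle$. Since $y_n^*\to y^*$ weak\* in $(\ell^\infty)^*$, Phillips' lemma [6, Chap. VII] gives $\sum_j|\eta_{n,j}-\eta_j|\to0$.

Each $f(x)$ is finitely supported. For fixed $J$, the functions $f_1,\dots,f_J$ vanish near $x_n$ when $n$ is large. Hence

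$$|x_n^*-\eta_{n,0}|\le2\varepsilon_n+\sum_{j>J}|\eta_{n,j}|.$$

Letting $n\to\infty$ and then $J\to\infty$ gives $\eta_0=0$. But if $-v^*$ is the zeroth coordinate functional, every $y^*=z^*-v^*$ with $z^*\in\Theta^+$ has $\eta_0\ge1$. So the normal rule fails.

**Remark 4.4** (comparison with supremum rules). The earlier work closest to Theorem 4.1 and to case (H2) is that of Mordukhovich and Nghia [16]. They study suprema of scalarizations of a single-valued Lipschitz mapping into a general Banach space, keep the approximating multipliers in the dual cone, and obtain estimates with errors in weak\* neighborhoods. Pérez-Aros [18] gives related rules for suprema of arbitrary families of functions.

The single-valued case of Theorem 4.1 is close to what these rules yield, and the reduction to finite-dimensional subspaces goes back to Ioffe's theory of approximate subdifferentials (see [12]). The new point in Theorem 4.1 is the treatment of set-valued costs in Step 1. In case (H2), the new point is that the errors in (3.4) are small in norm for an arbitrary image space.
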